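\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A short proof of the Bahadur representation for sample quantiles under $\varphi$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We give a short, self-contained proof of the Bahadur representation of Yang, Hu and Wang for $\varphi$-mixing sequences. An induction over single observations, with no blocking or coupling, shows that the square root of an empirical frequency has Gaussian tails. One union bound and the monotonicity of the empirical distribution function complete the proof. The argument gives the rate $O(n^{-3/4}(\log n)^{3/4})$ a.s.\ whenever $\sum_n\varphi(n)<\infty$. It allows ties and does not require stationarity.

\noindent{\bf Keywords:} Bahadur representation; sample quantiles; $\varphi$-mixing; exponential inequality

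\noindent{\it Mathematics Subject Classification:} 62F12, 62G30, 60E15

\section{Introduction}

Consider real random variables $X_1,X_2,\ldots$, all with the same law $\mu$ and distribution function $F$. Write $\mu_n(A)=n^{-1}\sum_{i=1}^nI(X_i\in A)$ for the empirical measure, and put $F_n(x)=\mu_n((-\infty,x])$. Given $0<p<1$, the population and sample quantiles are
$$\xi_p=F^{-1}(p)=\inf\{x:F(x)\ge p\},\qquad \xi_{p,n}=\inf\{x:F_n(x)\ge p\}.$$
Our subject is the size of the remainder $R_n$ in
$$\xi_{p,n}=\xi_p-\frac{F_n(\xi_p)-p}{f(\xi_p)}+R_n,\qquad\text{where } f(\xi_p)=F'(\xi_p)>0.$$
The classical result is due to Bahadur \cite{bahadur}; see also Serfling \cite[Section 2.5]{serfling}.

\medskip
\textbf{Theorem 1.1.} {\it If the $X_i$ are independent, $F''(\xi_p)$ exists and $f(\xi_p)>0$, then $R_n=O(n^{-3/4}(\log n)^{3/4})$ a.s.}
\medskip

Dependence will be measured as follows. Let $\mathcal F_k^m=\sigma(X_i:k\le i\le m)$.

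\medskip
\textbf{Definition 1.1.} {\it The sequence $\{X_n,n\ge1\}$ is $\varphi$-mixing if the numbers
$$\varphi(n)=\sup\left\{|P(B\mid A)-P(B)|:\ k\ge1,\ A\in\mathcal F_1^k,\ P(A)>0,\ B\in\mathcal F_{k+n}^\infty\right\}$$
tend to zero.}
\medskip

Sen \cite{sen} reached the rate $O(n^{-3/4}\log n)$ under $\sum_n n\varphi^{1/2}(n)<\infty$. For strictly stationary sequences with $\sum_n\varphi^{1/2}(n)<\infty$, Babu and Singh \cite{babu} found the sharp order $O(n^{-3/4}(\log\log n)^{3/4})$. Yang, Hu and Wang \cite[Theorem 2.2]{yhw} assumed only a common marginal law and proved the following.

\medskip
\textbf{Theorem 1.2.} {\it Suppose that $\varphi(n)=O(n^{-3})$ and that $P(X_i=X_j)=0$ for $i\ne j$. Suppose also that, near $\xi_p$, $F$ has a positive, bounded, continuous density $f$ with bounded derivative. Then $R_n=O(n^{-3/4}\log n)$ a.s.}
\medskip

When ties are allowed and $\sum_n\varphi^{1/2}(n)<\infty$, they obtained $R_n=O(n^{-1/2}(\log n)^{1/2})$ a.s.\ \cite[Theorem 2.5]{yhw}.

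The main difficulty in Theorem 1.2 is to find an exponential bound for $\mu_n(A)-\mu(A)$ that improves as $\mu(A)$ decreases. The proof in \cite{yhw} imports one from Yang et al.\ \cite[Corollary A.1]{yang2012}, with a block length that has to be tuned to the mixing rate. It also needs a preliminary rate for $\xi_{p,n}-\xi_p$ and a lemma on ties. One could instead quote the Bernstein-type inequality of Samson \cite{samson}, valid when $\sum_n\varphi^{1/2}(n)<\infty$, but this moves the work into his coupling and transportation argument. Related inequalities were obtained by Wintenberger \cite{wintenberger} through blocking and coupling and, for Markov processes, by Zhu \cite{zhu} through resolvent estimates.

In this paper the exponential bound is proved directly from $1+x\le e^x$ (Lemma 3.1). This is the main simplification. The bound leads to a single estimate, valid for all intervals at once, from which all five theorems of \cite{yhw} follow by deterministic arguments. We need no block length, no variance estimate, no preliminary rate for the quantile and no lemma on ties. Apart from basic properties of conditional expectation, the only probabilistic tools are Markov's inequality and the Borel--Cantelli lemma. The proof also weakens the hypotheses of Theorem 1.2 and improves its rate to that of Theorem 1.1. We do not pursue the iterated-logarithm order of \cite{babu}.

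Several of the ideas are classical. Correcting a sum by the conditional expectation of its future terms goes back to Gordin \cite{gordin}. Inserting the correction as a linear factor is in the spirit of the perturbed test function method; see Kushner \cite{kushner}. Square-root tail bounds for the binomial law are due to Okamoto \cite{okamoto}, and Theorem 2.1 below is a relative deviation bound of Vapnik--Chervonenkis type. The discretization follows Bahadur \cite{bahadur}, and locating the quantile by the sign of $F_n-p$ is standard, as in Ghosh \cite{ghosh}.

Section 2 states the results, Section 3 proves the exponential bound, and Section 4 deduces the theorems. We use the notation
$$\Phi=\sum_{j=1}^\infty\varphi(j),\qquad K=1+2\Phi,\qquad \varepsilon_n=2\sqrt{\frac{K\log n}{n}}+\sqrt{\frac2n}.$$

\section{Main results}

The first result places no condition on $F$.

\medskip
\textbf{Theorem 2.1.} {\it Let $\{X_n,n\ge1\}$ have common marginal law $\mu$, and let $\Phi<\infty$. With probability 1, for all sufficiently large $n$,
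\begin{equation}
\left|\sqrt{\mu_n(J)}-\sqrt{\mu(J)}\right|\le\varepsilon_n\quad\text{for every interval }J,\label{root}
\end{equation}
bounded or not, and consequently
\begin{equation}
|\mu_n(J)-\mu(J)|\le\min\left\{2\varepsilon_n,\ 2\varepsilon_n\sqrt{\mu(J)}+\varepsilon_n^2\right\}.\label{dev}
\end{equation}}

\textbf{Theorem 2.2.} {\it In the setting of Theorem 2.1, suppose that $f(\xi_p)>0$ and
\begin{equation}
F(\xi_p+h)=p+f(\xi_p)h+O(h^2),\qquad h\to0.\label{smooth}
\end{equation}
With probability 1, $|R_n|\le4\varepsilon_n^{3/2}/f(\xi_p)$ for all sufficiently large $n$. In particular,
$$\xi_{p,n}=\xi_p-\frac{F_n(\xi_p)-p}{f(\xi_p)}+O\left(n^{-3/4}(\log n)^{3/4}\right)\quad a.s.$$}

Continuity of $F$ at $\xi_p$ forces $F(\xi_p)=p$. By Taylor's formula, (\ref{smooth}) therefore holds if $f'$ is bounded near $\xi_p$, or if $F''(\xi_p)$ exists. Each of the conditions $\varphi(n)=O(n^{-3})$ and $\sum_n\varphi^{1/2}(n)<\infty$ implies $\Phi<\infty$. Thus Theorem 2.2 contains Theorems 1.1 and 1.2, as well as \cite[Theorem 2.5]{yhw}.

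The next statement covers the remaining theorems of \cite{yhw}, including their constants. Part (i) implies their Theorem 2.1, and part (ii) implies their Theorems 2.3 and 2.4.

\medskip
\textbf{Corollary 2.1.} {\it In the setting of Theorem 2.1, suppose that $F$ has a density bounded by $d$ near $\xi_p$. Put $g_n(x)=(F_n(x)-F(x))-(F_n(\xi_p)-p)$. The following hold with probability 1.

(i) If $0<a_n=O(n^{-1/2}(\log n)^{3/4})$, then
$$\sup_{|x-\xi_p|\le a_n}|g_n(x)|=O\left(n^{-3/4}(\log n)^{7/8}\right)=o\left(n^{-3/4}\log n\right).$$

(ii) If $C_3=4[1+4\sum_{j\ge1}\varphi^{1/2}(j)]<\infty$ and $\theta>0$, then for all sufficiently large $n$,
$$\sup_x|g_n(x)|\le2\sup_x|F_n(x)-F(x)|\le\left(\frac{(16C_3+\theta)\log n}{n}\right)^{1/2}.$$}

\section{Preliminary lemmas}

We work in the setting of Theorem 2.1. Fix $n\ge1$ and a Borel set $A$, and put
$$q=\mu(A),\qquad Y_k=I(X_k\in A),\qquad S_k=Y_1+\cdots+Y_k,\qquad S_0=0.$$
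Let $E_k$ denote conditional expectation given $\mathcal F_1^k$, with $E_0=E$. Then
\begin{equation}
|E_kY_j-q|\le\varphi(j-k)\quad\text{a.s.},\qquad 0\le k<j.\label{mix}
\end{equation}
Indeed, the left side vanishes for $k=0$. For $k\ge1$, if either of the events $\{\pm(E_kY_j-q)>\varphi(j-k)\}\in\mathcal F_1^k$ had positive probability, conditioning on it would contradict Definition 1.1. Mixing is used only through (\ref{mix}).

\medskip
\textbf{Lemma 3.1.} {\it For every real $s<1/K$, positive or negative,
$$Ee^{sS_n}\le\exp\left\{\frac{nqs}{1-Ks}\right\}.$$}

\textbf{Proof.} For $0\le k\le n$, define
$$B_k=1+\Phi-\sum_{j=k+1}^n(E_kY_j-q),\qquad W_k=1-sB_k.$$
By (\ref{mix}) and the tower property,
\begin{equation}
1\le B_k\le K,\qquad B_0=B_n=1+\Phi,\qquad E_{k-1}(B_k-Y_k)=B_{k-1}-q\quad(k\ge1).\label{B}
\end{equation}
Both $B_k$ and $B_k-Y_k$ lie in $[0,K]$, so $W_k$ and $W_k+sY_k=1-s(B_k-Y_k)$ are positive. Hence
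$$e^{-sY_k}(W_k+sY_k)\ge(1-sY_k)(W_k+sY_k)=W_k+s^2Y_k(B_k-Y_k)\ge W_k.$$
That is, $e^{sY_k}W_k\le W_k+sY_k$. Taking conditional expectations and using (\ref{B}), we get
$$E_{k-1}\left(e^{sY_k}W_k\right)\le W_{k-1}+sq=W_{k-1}\left(1+\frac{qs}{1-sB_{k-1}}\right)\le W_{k-1}\exp\left\{\frac{qs}{1-Ks}\right\}.$$
The last step holds for both signs of $s$, because $b\mapsto s/(1-sb)$ is nondecreasing on $[1,K]$. Multiply by $e^{sS_{k-1}}$, take expectations and iterate over $k=1,\ldots,n$. This gives
$$E\left(e^{sS_n}W_n\right)\le W_0\exp\left\{\frac{nqs}{1-Ks}\right\}.$$
Since $W_n=W_0$ is a positive constant, it cancels. $\sharp$

\medskip
\textbf{Lemma 3.2.} {\it For every $t>0$,
$$P\left(\left|\sqrt{\mu_n(A)}-\sqrt{\mu(A)}\right|>t\right)\le2e^{-nt^2/K}.$$}

\textbf{Proof.} We may assume $q>0$, since otherwise $\mu_n(A)=0$ a.s. For $x>0$, take $s=(1-\sqrt{q/x})/K$. Then $s<1/K$, and $s$ has the sign of $x-q$. By Lemma 3.1,
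$$Ee^{s(S_n-nx)}\le\exp\{ns(\sqrt{qx}-x)\}=\exp\{-n(\sqrt x-\sqrt q)^2/K\}.$$
By Markov's inequality, this bounds $P(\mu_n(A)\ge x)$ when $x>q$ and $P(\mu_n(A)\le x)$ when $x<q$. Now take $\sqrt x=\sqrt q\pm t$. If $t\ge\sqrt q$, the lower deviation is impossible and only the plus sign is needed. $\sharp$

\section{Proofs of main results}

\textbf{Proof of Theorem 2.1.} Let $n\ge2$. The points $F^{-1}(j/n)$, $1\le j<n$, divide the line into at most $2n-1$ cells, namely these points themselves and the open intervals that remain. Each open cell has $\mu$-measure at most $1/n$, because $F(F^{-1}(u)-)\le u\le F(F^{-1}(u))$ for $0<u<1$.

At most $2n^2$ intervals are unions of cells. Apply Lemma 3.2 to each of them with $t=t_n=2\sqrt{K\log n/n}$. The probability that $|\sqrt{\mu_n}-\sqrt{\mu}|$ exceeds $t_n$ on at least one of them is at most $2n^2\cdot2n^{-4}$, which is summable. By the Borel--Cantelli lemma, with probability 1 this happens for only finitely many $n$. Consider any $n$ for which it does not happen.

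Given an interval $J$, let $J^-$ be the union of the cells contained in $J$, and let $J^+$ be the union of the cells that meet $J$. These are intervals, possibly empty, with $J^-\subset J\subset J^+$. They differ by at most two open cells, so $\mu(J^+\setminus J^-)\le2/n$. Therefore
\begin{align*}
\sqrt{\mu_n(J)}&\le\sqrt{\mu(J^+)}+t_n\le\sqrt{\mu(J)}+\sqrt{2/n}+t_n,\\
\sqrt{\mu_n(J)}&\ge\sqrt{\mu(J^-)}-t_n\ge\sqrt{\mu(J)}-\sqrt{2/n}-t_n.
\end{align*}
This is (\ref{root}). To obtain (\ref{dev}), multiply (\ref{root}) by $\sqrt{\mu_n(J)}+\sqrt{\mu(J)}$, which is at most $\min\{2,\,2\sqrt{\mu(J)}+\varepsilon_n\}$. $\sharp$

\medskip
\textbf{Proof of Theorem 2.2.} Fix an outcome for which (\ref{dev}) holds for all large $n$, and put
$$D_n=F_n(\xi_p)-p,\qquad x(u)=\xi_p+u/f(\xi_p).$$
By (\ref{dev}), $|D_n|\le2\varepsilon_n$. By (\ref{smooth}), $F(x(u))-p=u+O(\varepsilon_n^2)$ uniformly for $|u|\le3\varepsilon_n$. Apply (\ref{dev}) to the half-open interval between $\xi_p$ and $x(u)$. For all large $n$ and all $|u|\le3\varepsilon_n$, it gives
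$$|F_n(x(u))-p-D_n-u|\le2\varepsilon_n\sqrt{3\varepsilon_n+O(\varepsilon_n^2)}+O(\varepsilon_n^2)<4\varepsilon_n^{3/2}.$$
The two values $u_\pm=-D_n\pm4\varepsilon_n^{3/2}$ satisfy $|u_\pm|\le3\varepsilon_n$ for large $n$. Substituting them, we find
$$F_n(x(u_-))<p<F_n(x(u_+)).$$
Since $F_n$ is nondecreasing, $x(u_-)\le\xi_{p,n}\le x(u_+)$. This says exactly that $|R_n|\le4\varepsilon_n^{3/2}/f(\xi_p)$. $\sharp$

\medskip
\textbf{Proof of Corollary 2.1.} Here $F(\xi_p)=p$, so $|g_n(x)|=|\mu_n(J)-\mu(J)|$, where $J$ is the half-open interval between $\xi_p$ and $x$. By (\ref{dev}), the supremum in (i) is eventually at most
$$2\varepsilon_n\sqrt{da_n}+\varepsilon_n^2=O\left(n^{-3/4}(\log n)^{7/8}\right).$$
In (ii), the first inequality is the triangle inequality. For the second, (\ref{dev}) gives $2\sup_x|F_n(x)-F(x)|\le4\varepsilon_n$. It remains to note that $(4\varepsilon_n)^2=(64K+o(1))n^{-1}\log n$, and that $64K\le16C_3$ because $\varphi(j)\le\varphi^{1/2}(j)$. $\sharp$

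\end{document}
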